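\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\geq}{\geqslant}\renewcommand{\leq}{\leqslant}
\newcommand{\sm}{\setminus}
\newcommand{\hatt}{^{\scriptscriptstyle\wedge}}
\newcommand{\chee}{^{\scriptscriptstyle\vee}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\DeclareMathOperator{\tr}{tr}
\title{\sc Polyquantoids and flat states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
 Every classical entropy function can be approximated, up to scale, by those of
 distributions whose marginals are all uniform on their supports. The quantum
 counterpart is shown to fail for pure states of eight or more parties. States whose
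 reductions have flat spectra, exactly or asymptotically, obey a linear inequality
 of Bell type, which general states violate by an arbitrary factor. The inequality
 also fails for a polyquantoid that comes from a selfdual limit of classical entropy
 functions. It holds for all ideal pure-state quantum secret sharing schemes.
 On the other hand, free expansions of entropic integer polyquantoids are limits
 of entropic ones, which answers a question of Mat\'u\v{s}. Hence, the quantum entropy
 cone is generated by the selfdual matroids that are realized by states in the limit
 but, from eight parties on, not by those that are realized exactly.
\end{abstract}

%1
\section{Introduction}\label{S:intro}

 A \emph{polyquantoid} $(N,e)$, in the sense of Mat\'u\v{s} \cite{M12}, is a submodular
 function $e$ on the subsets of a finite set $N$ that vanishes on the empty set and
 takes equal values on complementary sets. Throughout, a \emph{state} is a unit vector
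 $v$ in a tensor product of finite-dimensional Hilbert spaces $H_i$, $i\in N$. Its
 reduction to $H_I=\bigotimes_{i\in I}H_i$ is denoted by $\rho_I$, and the von Neumann
 entropy of $\rho_I$, in bits, by $e_v(I)$. The polyquantoids $e_v$ are \emph{entropic}
 and their limits \emph{almost entropic}. The latter form a convex cone \cite{Pip},
 the quantum entropy cone. For polymatroids, the same two terms refer to Shannon entropy.

 Let $d_I$ be the rank of $\rho_I$ and $\|\rho_I\|$ its largest eigenvalue.
 The \emph{width} of the state is
 \[
    w(v)=\max_{I\subseteq N}\;\log\big(d_I\,\|\rho_I\|\big)\geq0\,.
 \]
 A state of width zero is \emph{flat}: each of its reductions is a multiple of
 a projection. A polyquantoid is \emph{almost flat} if it is a limit of functions
 $t_n\,e_{v_n}$ where $t_n>0$ and $t_n\,w(v_n)\to0$. The states $v_n$ are otherwise
 arbitrary.

 In the classical theory, nothing is lost by assuming flatness. By a theorem of Chan
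 and Yeung \cite{ChY}, every entropic polymatroid is a limit of scaled entropy functions
 of distributions whose marginals are uniform on their supports. This turns
 information inequalities into inequalities between cardinalities. In the quantum
 theory, a typical projection makes any single reduction of a tensor power nearly
 flat, but the projections for overlapping sets of parties need not commute. The main
 result of this work is that no other construction can help: \emph{on eight or more
 elements, some entropic polyquantoids are not almost flat.}

 Section~\ref{S:bell} proves a linear inequality whose error term is a multiple of
 the width, see Theorem~\ref{T:bell}. In Section~\ref{S:hardy}, Hardy's paradox is built
 into states of eight parties that violate the inequality, see Theorem~\ref{T:hardy}.
 Section~\ref{S:selfdual} turns to the correspondence of \cite{M12} between
 polyquantoids and tight selfdual polymatroids. Theorem~\ref{T:gauss} exhibits an almost
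 entropic polymatroid of this kind whose polyquantoid is not almost flat.

 In Section~\ref{S:ideal}, ideal pure-state secret sharing schemes with at least two
 shares are shown to be flat, see Theorem~\ref{T:ideal}. Section~\ref{S:expan} proves that
 free expansions preserve almost entropic polyquantoids, see Theorem~\ref{T:expan}.
 This was left open in \cite{M12}. Together, these results provide an access structure
 that has pure-state schemes arbitrarily close to being ideal, allowing small errors
 in entropies, while all sufficiently good ones are far from flat. Related work and
 remaining questions are in Section~\ref{S:disc}.

%2
\section{A Bell inequality}\label{S:bell}

 Let the ground set of a polyquantoid $(N,e)$ be partitioned into two sides $L$ and $R$.
 Unions are written by juxtaposition. For $X\subseteq L$ and $Y\subseteq R$ let
 $X'=L\sm X$, $Y'=R\sm Y$ and
 \begin{gather*}
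    \iota(X,Y)=e(X)+e(Y)-e(XY)\,,\\
    \delta(X|Y)=\iota(X,R)-\iota(X,Y)\,,\qquad
    \delta(Y|X)=\iota(L,Y)-\iota(X,Y)\,.
 \end{gather*}
 Thus, $\delta(X|Y)$ is the part of the information on $X$ that the opposite side has
 and $Y$ misses. It is nonnegative by submodularity. Given $A,C\subseteq L$ and
 $B,D\subseteq R$, which may overlap, let
 \[
    \beta(e)=\delta(C|B)+\delta(B|A)+\delta(A|D)-\delta(C|D)\,.
 \]
 Since $e(AR)=e(A')$, $e(LB)=e(B')$ and $e(R)=e(L)$,
 \begin{equation}\label{E:beta}
 \begin{split}
    \beta(e)={}&e(CB)+e(AB)+e(AD)+2e(L)\\
               &-e(CD)-e(A)-e(A')-e(B)-e(B')\,.
 \end{split}
 \end{equation}

\begin{theorem}\label{T:bell}
    Every state $v$ satisfies $\beta(e_v)\geq-15\,w(v)$, for any choice of the sides
    and of the sets $A,B,C,D$.
\end{theorem}

\begin{proof}
 Let $e=e_v$ and $w=w(v)$. Since $\|\rho_I\|^{-1}\leq2^{e(I)}\leq d_I$,
 \begin{equation}\label{E:width}
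    \|\rho_I\|\leq2^{w-e(I)}\quad\text{and}\quad
    d_I^2\,\|\rho_I\|\leq2^{2w+e(I)}\,,\qquad I\subseteq N\,.
 \end{equation}
 After fixing a basis in each $H_i$, the vector $v$ is identified with a matrix
 $\Psi\colon H_R\to H_L$, so that $\Psi\Psi^*=\rho_L$. The Hilbert--Schmidt norm is
 denoted by $\|\cdot\|_2$. The plan is to estimate
 $\tr\rho_L^2=\tr\Psi\Psi^*\Psi\Psi^*$ by cutting each of the four factors differently.

 The Schmidt decompositions of $v$ across $CB$, $AB$ and $AD$ read
 \[
    \Psi=\sum_{i=1}^{d_{CB}}a_i\,U_i\otimes U_i'
        =\sum_{j=1}^{d_{AB}}b_j\,V_j\otimes V_j'
        =\sum_{k=1}^{d_{AD}}c_k\,W_k\otimes W_k'\,.
 \]
 Here, $U_i\colon H_B\to H_C$, $V_j\colon H_B\to H_A$ and $W_k\colon H_D\to H_A$, and
 the primed matrices act between the spaces of the primed sets. All of them have
 Hilbert--Schmidt norm one. The coefficients are positive, with $a_i^2\leq\|\rho_{CB}\|$,
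 $b_j^2\leq\|\rho_{AB}\|$ and $c_k^2\leq\|\rho_{AD}\|$. Let
 \[
    M_B=\sum_iU_i^*U_i\,,\qquad M_A=\sum_kW_kW_k^*\,,
 \]
 and let $M_{B'}$, $M_{A'}$ be formed in the same way from the primed matrices. Then,
 $\tr M_B=\tr M_{B'}=d_{CB}$ and $\tr M_A=\tr M_{A'}=d_{AD}$.

 Put $\lambda=2^{w+4}$. For each of the four symbols $X=A,A',B,B'$, let
 \[
    \theta_X=\lambda\,\|\rho_X\|\,\tr M_X
 \]
 and let $P_X$ be the spectral projection of $M_X$ for the eigenvalues not exceeding
 $\theta_X$. The rank of $1-P_X$ is at most $1/(\lambda\|\rho_X\|)$. Therefore,
 multiplication of $\Psi$ by $1-P_X$, on the appropriate side, gives a matrix of squared
 Hilbert--Schmidt norm at most $1/\lambda$. These four multiplications are commuting
 projections on the space of matrices. Hence,
 \[
    \tilde\Psi=(P_A\otimes P_{A'})\,\Psi\,(P_B\otimes P_{B'})
 \]
 satisfies $\|\Psi-\tilde\Psi\|_2^2\leq4/\lambda$.

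 The number $\tau=\tr\Psi\tilde\Psi^*\Psi\Psi^*$ is first bounded from below.
 As $d_L\tr\rho_L^2\geq1$,
 \[
    \|\Psi\Psi^*\Psi\|_2^2=\tr\rho_L^3\leq\|\rho_L\|\tr\rho_L^2
        \leq2^w\big(\tr\rho_L^2\big)^2\,.
 \]
 By the Cauchy--Schwarz inequality and the choice of $\lambda$, the distance of $\tau$
 from $\tr\rho_L^2$ is at most $\tfrac12\tr\rho_L^2$. Thus,
 \begin{equation}\label{E:lower}
    |\tau|\geq\tfrac12\tr\rho_L^2\geq2^{-e(L)-1}\,.
 \end{equation}

 For an upper bound, the three decompositions are substituted for the first three
 factors. Neighbouring factors split their common side in the same way, whence
 \[
    \Psi\tilde\Psi^*\Psi=\sum_{i,j,k}a_ib_jc_k\;T_{ijk}\otimes T_{ijk}'\,,\qquad
    T_{ijk}=U_iP_BV_j^*P_AW_k\colon H_D\to H_C\,,
 \]
 with $T'_{ijk}\colon H_{D'}\to H_{C'}$ defined analogously. Each summand is a product
 vector across $CD$, so that
 \[
    \big|\tr(T_{ijk}\otimes T'_{ijk})\Psi^*\big|
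        \leq\|\rho_{CD}\|^{1/2}\,\|T_{ijk}\|_2\,\|T'_{ijk}\|_2\,.
 \]
 Summation over $i$ and $k$ gives
 \[
    \sum_{i,j,k}\|T_{ijk}\|_2^2=\sum_j\tr V_j(P_BM_BP_B)V_j^*(P_AM_AP_A)
        \leq d_{AB}\,\theta_A\theta_B\,,
 \]
 and the primed sum is at most $d_{AB}\,\theta_{A'}\theta_{B'}$. Another use of
 the Cauchy--Schwarz inequality yields
 \[
    |\tau|^2\leq\lambda^4\prod_{I=CB,\,AB,\,AD}d_I^2\,\|\rho_I\|
        \;\prod_{I=CD,\,A,\,A',\,B,\,B'}\|\rho_I\|\,.
 \]
 This is combined with \eqref{E:beta}, \eqref{E:width} and \eqref{E:lower} to obtain
 $\beta(e)\geq-15w-18$. When $v$ is replaced by $v^{\otimes n}$, both $e$ and $w$ are
 multiplied by $n$. Hence, the additive constant can be dropped.
\end{proof}

\begin{corollary}\label{C:bell}
    Every almost flat polyquantoid satisfies
    \begin{equation}\label{E:bell}
        \delta(C|D)\leq\delta(C|B)+\delta(B|A)+\delta(A|D)\,.
    \end{equation}
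\end{corollary}

%3
\section{Violation by entropic polyquantoids}\label{S:hardy}

 Two overlapping sets of parties can hold the outputs of two incompatible operations
 on one system. The \emph{twirl} over a finite group $G$ of unitaries is the channel
 $\sigma\mapsto|G|^{-1}\sum_{g\in G}g\sigma g^*$.

\begin{lemma}\label{L:keys}
    Let $G_1$ and $G_2$ be subgroups of a finite group $G$ of unitaries on~$H$.
    There exists an isometry $H\to H_0\otimes H_1\otimes H_2\otimes H_3$ such that
    for $j=1,2$ the induced channel to $H_0\otimes H_j$ is, up to a unitary on
    this space, the twirl over $G_j$ followed by tensoring with a fixed density operator.
\end{lemma}

\begin{proof}
 Let $H_0=H$, let $H_j$ have an orthonormal basis labelled by the left cosets of $G_j$,
 and $H_3$ one labelled by $G$. The isometry is
 \[
    x\mapsto|G|^{-1/2}\sum_{g\in G}\,gx\otimes\ket{gG_1}\otimes\ket{gG_2}\otimes\ket{g}\,.
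 \]
 The channel to $H_0\otimes H_j$ maps $\sigma$ to the average of
 $g\sigma g^*\otimes\proj{gG_j}$ over $G$. A representative $t$ is fixed in each coset,
 and $t^{-1}$ is applied to $H_0$ conditionally on $\ket{tG_j}$. This unitary leaves
 the twirl of $\sigma$ over $G_j$ in $H_0$ and the maximally mixed operator in $H_j$,
 in a tensor product.
\end{proof}

\begin{theorem}\label{T:hardy}
    For every integer $m\geq1$ there exists an entropic polyquantoid on eight
    elements such that, for a suitable choice of the sides and of $A,B,C,D$,
    \[
        \delta(C|B)\leq5\,,\quad\delta(B|A)\leq5\,,\quad\delta(A|D)\leq5
        \quad\text{and}\quad\delta(C|D)\geq\tfrac{m}{12}-5\,.
    \]
\end{theorem}

\begin{proof}
 Let $H$ be the tensor product of a qubit and a register with the basis $\ket{\xi}$,
 $\xi\in\mathbb F_2^m$. Two copies of $H$ are prepared in the state $\chi\otimes\Phi$
 where the qubits and the registers carry
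 \[
    \chi=\tfrac1{\sqrt3}\big(\ket{00}+\ket{01}+\ket{10}\big)\quad\text{and}\quad
    \Phi=2^{-m/2}\sum_\xi\ket{\xi\xi}\,,
 \]
 respectively. Writing $\ket{\pm}=(\ket0\pm\ket1)/\sqrt2$, consider the qubit projections
 \[
    Q_C=\proj{-}\,,\quad Q_B=\proj1\,,\quad Q_A=\proj0\,,\quad Q_D=\proj{+}
 \]
 and $Q_L=Q_R=1$. For $k\in\mathbb F_2^m$ let $Z^k\ket\xi=(-1)^{k\cdot\xi}\ket\xi$.
 Each projection $Q_X$ defines the group
 \[
    G_X=\big\{Q_X\otimes1+(1-Q_X)\otimes Z^k\colon k\in\mathbb F_2^m\big\}\,.
 \]
 The element with index $k$ acts on the qubit, in the block of $\ket\xi$, as
 $(2Q_X-1)^{k\cdot\xi}$. Hence, all groups $G_X$ lie in one finite group, that of the
 block-diagonal unitaries whose blocks belong to the Pauli group.

 Lemma~\ref{L:keys} is applied to the first copy of $H$ with the subgroups $G_A$, $G_C$.
 The four resulting parties form $L$, with $A=\{0,1\}$ and $C=\{0,2\}$. The second copy
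 gives rise to $R$, $B$ and $D$ in the same way, using $G_B$ and $G_D$. Let $e$ be the
 entropy function of the state so obtained. For $X\in\{A,C,L\}$ and $Y\in\{B,D,R\}$,
 the number $\iota(X,Y)$ is the mutual information between the two copies of $H$ after
 they have been twirled over $G_X$ and $G_Y$.

 Discarding the two qubits lowers this mutual information by at most four.
 It leaves the registers in the mixture
 \[
    p_{XY}\,\proj\Phi+(1-p_{XY})\,2^{-m}\sum_\xi\proj{\xi\xi}\,,\qquad
    p_{XY}=\langle\chi|\,Q_X\otimes Q_Y\,|\chi\rangle\,,
 \]
 because each twirl dephases its register exactly on the kernel of its projection.
 Both marginals of the mixture have entropy $m$, and its own entropy lies between
 $(1-p_{XY})m$ and $(1-p_{XY})m+1$. Therefore,
 \[
    -1\leq\iota(X,Y)-(1+p_{XY})\,m\leq4\,.
 \]
 It follows that $\delta(C|B)$, $\delta(B|A)$, $\delta(A|D)$ and $\delta(C|D)$ differ
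 by at most five from $m$ times, respectively,
 \begin{align*}
    p_{CR}-p_{CB}&=|\langle{-}\,0|\chi\rangle|^2=0\,,&
    p_{LB}-p_{AB}&=|\langle1\,1|\chi\rangle|^2=0\,,\\
    p_{AR}-p_{AD}&=|\langle0\,{-}|\chi\rangle|^2=0\,,&
    p_{CR}-p_{CD}&=|\langle{-}\,{-}|\chi\rangle|^2=\tfrac1{12}\,.\qedhere
 \end{align*}
\end{proof}

\begin{corollary}\label{C:main}
    On every ground set with at least eight elements there exists an entropic
    polyquantoid that is not almost flat. Inequality \eqref{E:bell} fails for entropic
    polyquantoids even if its right-hand side is multiplied by an arbitrary constant.
\end{corollary}

\begin{remark}
 A small violation is available with two qubits in the state $(\ket{00}+\ket{11})/\sqrt2$.
 Let $G_C$, $G_B$, $G_A$, $G_D$ be generated by the reflections of the real plane in
 the lines at the angles $0$, $\frac{\pi}{18}$, $\frac{2\pi}{18}$, $\frac{3\pi}{18}$.
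 They lie in a finite dihedral group, and the twirls are measurements.
 Lemma~\ref{L:keys} provides a state with
 $\beta=3\,h_2(\sin^2\frac{\pi}{18})-h_2(\frac14)<-0.22$ where $h_2$ is the binary entropy.
\end{remark}

%4
\section{Violation by selfdual polymatroids}\label{S:selfdual}

 A polymatroid $(N,h)$ is \emph{tight} if $h(N\sm i)=h(N)$ for all $i\in N$. A tight
 polymatroid is \emph{selfdual} if $h(I)=h(N\sm I)-h(N)+\sum_{i\in I}h(i)$ for all
 $I\subseteq N$. By \cite[Theorem~1]{M12}, the formulas
 \[
    e\hatt(I)=e(I)+\sum_{i\in I}e(i)\quad\text{and}\quad
    h\chee(I)=h(I)-\tfrac12\sum_{i\in I}h(i)
 \]
 define mutually inverse bijections between the polyquantoids and the tight selfdual
 polymatroids. The next assertion shows that \eqref{E:bell} does not follow from
 complementarity together with all classical information inequalities for $e\hatt$.

\begin{theorem}\label{T:gauss}
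    There exists a polyquantoid $e$ on six elements that violates \eqref{E:bell}
    while the polymatroid $e\hatt$ is almost entropic.
\end{theorem}

\begin{proof}
 Let $x,x'$ be standard Gaussian vectors in the plane and $\nu_A,\nu_B,\nu_C,\nu_D$ standard
 Gaussian variables, all independent. Let $y=\varepsilon x+\sqrt{1-\varepsilon^2}\,x'$
 with $0<\varepsilon<1$. Let $u_C,u_B,u_A,u_D$ be the unit vectors at the angles
 $0,\frac\pi6,\frac\pi3,\frac\pi2$. The elements of $L$ and $R$ index the triples
 \begin{align*}
    &x\,,\quad\langle u_A,x\rangle+\tfrac14\nu_A\,,\quad\langle u_C,x\rangle+\tfrac14\nu_C\,,\\
    &y\,,\quad\langle u_B,y\rangle+\tfrac14\nu_B\,,\quad\langle u_D,y\rangle+\tfrac14\nu_D\,,
 \end{align*}
 respectively, and $A,B,C,D$ are the corresponding singletons. The joint covariance
 matrix $\Sigma$ is nonsingular. With $\Sigma_I$ denoting principal submatrices, let
 $g(I)=\frac12\log\det\Sigma_I$ and
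 \[
    e(I)=g(I)+g(N\sm I)-g(N)=\tfrac12\log\det\Sigma_I+\tfrac12\log\det(\Sigma^{-1})_I\,.
 \]
 The second equality is Jacobi's identity. Since $g$ is submodular, $e$ is a polyquantoid.

 Up to a modular function, $e$ is the differential entropy function of a Gaussian
 vector with the covariance $\Sigma\oplus\Sigma^{-1}$. Finer and finer quantizations
 of this vector give entropic polymatroids that converge to $e$ after suitable modular
 functions are subtracted. The tightening
 \[
    h\mapsto\Big(I\mapsto h(I)-\sum_{i\in I}\big[h(N)-h(N\sm i)\big]\Big)
 \]
 is linear, annihilates modular functions and sends $e$ to $e\hatt$. It maps entropic
 polymatroids to almost entropic ones \cite{MCs}. Hence, $e\hatt$ is almost entropic.

 For this $e$, the number $\iota(X,Y)$ is the Shannon mutual information between $X$
 and $Y$ plus their conditional mutual information given $X'Y'$. The latter vanishes
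 in all terms of $\beta$. In fact, either $X$ is one of $A$, $C$ and then $x$ is in the
 condition, or $Y=B$ and then $y$ is. Let $\varphi(s)=-\frac12\log(1-s)$ and
 $\gamma=\frac{16}{17}$. Then,
 \begin{gather*}
    \iota(A,R)=\iota(L,B)=\varphi(\gamma\varepsilon^2)\,,\qquad\iota(C,D)=0\,,\\
    \iota(C,B)=\iota(A,B)=\iota(A,D)=\varphi\big(\tfrac34\gamma^2\varepsilon^2\big)\,.
 \end{gather*}
 Thus, $\beta(e)=2\varphi(\gamma\varepsilon^2)-3\varphi(\frac34\gamma^2\varepsilon^2)$.
 This is negative for small $\varepsilon$ because $\gamma>\frac89$.
\end{proof}

%5
\section{Ideal secret sharing}\label{S:ideal}

 The following notions are from \cite{M12}. An element $0$ of a polyquantoid $(N,e)$ is
 \emph{perfect} if $e(0\cup I)-e(I)=\pm e(0)$ for all $I\subseteq N\sm0$. The sets $I$
 for which the minus sign applies are \emph{authorized}. When $e(0)>0$, a perfect element
 is \emph{ideal} if every other element $i$ belongs to a minimal authorized set and has
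 $e(i)=e(0)$. A state whose entropy function has such an element is called here
 an \emph{ideal scheme}. The party $0$ purifies the secret and the others hold the shares.

 By \cite[Theorem~3]{M12}, a polyquantoid with an ideal element $0$, $e(0)>0$, equals
 $t\,r\chee$ for some $t>0$ and a tight selfdual matroid $(N,r)$. This matroid is connected.
 The authorized sets form its \emph{port} at $0$, the family of sets $I\subseteq N\sm0$
 with $r(0\cup I)=r(I)$.

\begin{theorem}\label{T:ideal}
    Every ideal scheme with at least three parties is flat.
\end{theorem}

\begin{proof}
 Let $e=e_v=t\,r\chee$ be as above, and let each $H_i$ be the support of $\rho_i$.
 The operator $\log\rho_i$ is denoted by $\Lambda_i$. If $I$ is independent in the matroid
 then $e(I)=\sum_{i\in I}e(i)$, and thus $\rho_I=\bigotimes_{i\in I}\rho_i$.
 By the Schmidt decomposition, $(\log\rho_I)v=(\log\rho_{N\sm I})v$. The complement of
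 a base is a base, by selfduality. Hence,
 \begin{equation}\label{E:modular}
    \sum_{k\in I}\Lambda_kv=\sum_{k\in N\sm I}\Lambda_kv\qquad\text{for every base }I\,.
 \end{equation}

 Let $i\in N$. Since the matroid is connected there exist a base $I\ni i$ and $j\notin I$
 such that $(I\sm i)\cup j$ is a base. Subtracting the two instances of \eqref{E:modular}
 gives $(\Lambda_i-\Lambda_j)v=0$. The identity $r(J)+r(N\sm J)-r(N)=2\,r\chee(J)$ shows that
 a parallel pair would be a separator. As $|N|\geq3$, the set $\{i,j\}$ is therefore
 independent, and $\rho_{ij}=\rho_i\otimes\rho_j$ has full support. It follows that
 $\Lambda_i\otimes1=1\otimes\Lambda_j$. Thus, $\rho_i$ is a multiple of the identity.

 It remains to show by induction on $|J|$ that the nonzero eigenvalues of $\rho_J$
 coincide. Let this hold for $J$, let $i\notin J$ and $K=N\sm(i\cup J)$. The difference
 $e(i\cup J)-e(J)$ equals $\pm e(i)$ because $r$ is a matroid. For the plus sign,
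 $\rho_{i\cup J}=\rho_i\otimes\rho_J$ and the assertion follows. For the minus sign,
 $e(i\cup K)=e(i)+e(K)$ by complementarity, whence $\rho_{i\cup K}=\rho_i\otimes\rho_K$.
 This operator has the nonzero spectrum of $\rho_J$. So the nonzero eigenvalues
 of $\rho_K$ coincide, and these are the nonzero eigenvalues of $\rho_{i\cup J}$.
\end{proof}

 A \emph{factor} of a set function is obtained by partitioning the ground set into
 blocks and evaluating the function on unions of blocks. For states, this amounts
 to grouping the parties, which does not increase the width. An ideal scheme with
 two parties has, up to scale, the entropy function of a maximally entangled pair.

\begin{corollary}\label{C:ideal}
    Inequality \eqref{E:bell} holds on the closed convex cone generated by the factors
    of entropy functions of ideal schemes. On eight or more elements, this cone is
    strictly smaller than the quantum entropy cone.
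\end{corollary}

%6
\section{Expansions}\label{S:expan}

 Let $(N,e)$ be an integer polyquantoid and $\phi(i)$, $i\in N$, pairwise disjoint sets
 with $|\phi(i)|=e(i)$. Writing $\phi(J)$ for their union over $J$, the \emph{free
 expansion} of $e$ is given by
 \[
    e_\phi(K)=\min_{J\subseteq N}\big[\,e(J)+|K\vartriangle\phi(J)|\,\big]\,,\qquad
    K\subseteq\phi(N)\,.
 \]
 It is a polyquantoid that equals one on the singletons and has $e$ as a factor
 \cite[Section~5]{M12}. The minimization can be carried out by measurements. The next
 lemma is a version of entanglement of assistance \cite{SVW,HOW} in which all cuts are
 treated at once. A proof is included for completeness.

\begin{lemma}\label{L:assist}
    If a polyquantoid $(N\cup z,e)$, $z\notin N$, is almost entropic then so is
    the function $K\mapsto\min\{e(K),e(K\cup z)\}$, $K\subseteq N$.
\end{lemma}

\begin{proof}
 By continuity, it can be assumed that $e=e_v$. Let $g$ be a linear functional on
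 $H_z^{\otimes n}$ whose coordinates are independent standard complex Gaussian variables.
 For a vector $x$ in the space of $v^{\otimes n}$, let $gx$ be the result of applying $g$
 to the party $z$. Let $x_K$ denote the reduction of $\proj x$ to $K$. By Wick's formula,
 \begin{equation}\label{E:wick}
    \mathbb E\,\|gx\|^2=\|x\|^2\,,\qquad
    \mathbb E\,\tr\,(gx)_K^2=\tr x_K^2+\tr x_{N\sm K}^2\,,\qquad K\subseteq N\,.
 \end{equation}
 Put $y=gv^{\otimes n}$. Then, $\|y\|^2$ is a convex combination of independent standard
 exponential variables, with some weights $p_j$. For $s>0$, the expectation of
 $\exp(-\|y\|^2/s)$ equals $\prod_j(1+p_j/s)^{-1}\leq s$. Hence,
 \begin{equation}\label{E:small}
    \Pr\big[\,\|y\|^2\leq s\,\big]\leq3s\,.
 \end{equation}

 Fix $K\subseteq N$ and $\varepsilon>0$. Let $\mu$ be the smaller of $e(K)$ and
 $e(N\sm K)=e(K\cup z)$. Let $x$ result from $v^{\otimes n}$ by the $\varepsilon$-typical
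 projections of the disjoint sets $K$ and $N\sm K$. Then, $\|x-v^{\otimes n}\|\to0$.
 For $J=K$ and $J=N\sm K$, the operator $x_J$ has rank at most $2^{n(e(J)+\varepsilon)}$
 and norm at most $2^{-n(e(J)-\varepsilon)}$.

 By \eqref{E:wick} and \eqref{E:small}, $\|gx-y\|/\|y\|$ tends to zero in probability.
 They also imply that $\tr(gx)_K^2\leq2^{-n(\mu-2\varepsilon)}\|gx\|^4$ with probability
 tending to one. The rank of $(gx)_K$ is always at most $2^{n(\mu+\varepsilon)}$.
 Thus, with probability tending to one, the entropy of $K$ in the state $gx/\|gx\|$ lies
 between $n(\mu-2\varepsilon)$ and $n(\mu+\varepsilon)$. By Fannes' inequality, passing
 to $y/\|y\|$ changes this entropy by $o(n)$ in probability.

 Since $y$ depends neither on $K$ nor on $\varepsilon$, the function
 $\frac1n\,e_{y/\|y\|}$ converges in probability to the function in the assertion.
 The latter therefore belongs to the closed cone of almost entropic polyquantoids.
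\end{proof}

\begin{theorem}\label{T:expan}
    An integer polyquantoid is almost entropic if and only if its free expansions are.
\end{theorem}

\begin{proof}
 Factors inherit the property. Conversely, let $(N,e)$ be almost entropic. For $i\in N$
 and $k\in\phi(i)$, let the parties $i$ and $k$ share a maximally entangled pair
 of qubits. Adding these pairs shows that
 \[
    J\cup K\mapsto e(J)+|K\vartriangle\phi(J)|\,,\qquad J\subseteq N\,,\;K\subseteq\phi(N)\,,
 \]
 is almost entropic on the disjoint union of $N$ and $\phi(N)$. When the elements of
 $N$ are removed one by one, using Lemma~\ref{L:assist}, the function $e_\phi$ remains.
\end{proof}

 To pass to matroids, let $e_T$ be the entropy function of the GHZ state of the parties
 in $T\subseteq N$. Thus, $e_T(I)$ is one if $T$ meets both $I$ and $N\sm I$, and zero
 otherwise. A polyquantoid is called \emph{even} if its values on the nonempty proper
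 subsets are positive even integers.

\begin{lemma}\label{L:even}
    Let $|N|\geq2$.\\
    \indent (i) If a convex cone of polyquantoids on $N$ contains all $e_T$ then the
    positive multiples of its even members are dense in it.\\
    \indent (ii) If $e$ is even then $r=\frac12(e_\phi)\hatt$ is a connected tight selfdual
    matroid and $e$ is a factor of $2\,r\chee$. Moreover, $r$ is a free expansion of
    the integer polymatroid $h=\frac12e\hatt$, that is,
    $r(K)=\min_{J\subseteq N}\,[\,h(J)+|K\sm\phi(J)|\,]$.
\end{lemma}

\begin{proof}
 Fix $z\in N$. A polyquantoid is determined by its values on the nonempty sets
 $I\subseteq N\sm z$. For nonempty $J\subseteq N\sm z$, the value $e_{J\cup z}(I)$
 indicates whether $I$ meets $J$. These functions form a basis, by M\"obius inversion.
 Hence, the cone has full dimension and its rational interior points are dense in it.
 They are positive in all coordinates and so have even multiples, which proves \emph{(i)}.

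 If $e$ is even then $e_\phi(K)$ has the parity of $|K|$. Therefore,
 $r(K)=\frac12[e_\phi(K)+|K|]$ is an integer. By \cite[Theorem~1]{M12}, $r$ is a tight
 selfdual polymatroid. It equals one on the singletons, so it is a matroid.
 Its separators are the zeros of $2\,r\chee=e_\phi$, which are only $\emptyset$ and
 $\phi(N)$. The last assertion follows from $2h(J)=e(J)+|\phi(J)|$ and
 $|K\vartriangle\phi(J)|+|K|=|\phi(J)|+2|K\sm\phi(J)|$.
\end{proof}

 Theorem~\ref{T:expan} and Lemma~\ref{L:even} combine to the following counterpart
 of Corollary~\ref{C:ideal}.

\begin{corollary}\label{C:generate}
    Every almost entropic polyquantoid is a limit of positive multiples of factors of
    functions $r\chee$ where $r$ is a connected tight selfdual matroid and $r\chee$ is
    almost entropic.
\end{corollary}

\begin{theorem}\label{T:matroids}
    There exist connected tight selfdual matroids $r_1$ and $r_2$ such that the
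    polyquantoid $r_1\chee$ is almost entropic, the polymatroid $r_2$ is almost entropic,
    and neither $r_1\chee$ nor $r_2\chee$ is almost flat.
\end{theorem}

\begin{proof}
 By Theorem~\ref{T:hardy} and Lemma~\ref{L:even}\emph{(i)}, some even almost entropic
 polyquantoid $e$ has $\beta(e)<0$. Let $r_1$ be the matroid assigned to it in
 Lemma~\ref{L:even}\emph{(ii)}. Theorem~\ref{T:expan} implies that $r_1\chee$ is almost
 entropic. It is not almost flat since one of its factors violates \eqref{E:bell}.

 The polyquantoids $e$ for which $e\hatt$ is almost entropic also form a convex cone.
 It contains every $e_T$. In fact, for $|T|\geq2$ the function $e_T\hatt$ is the sum of
 the uniform matroids of the ranks $1$ and $|T|-1$ on $T$, with loops elsewhere, and
 these are binary. By Theorem~\ref{T:gauss} and Lemma~\ref{L:even}\emph{(i)}, the cone
 has an even member with $\beta(e)<0$. The matroid $r_2$ assigned to it is a free
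 expansion of an almost entropic integer polymatroid. Such expansions are almost
 entropic, see \cite[Theorem~4]{M07} and \cite[Theorem~12]{Cs}. As before, $r_2\chee$
 is not almost flat.
\end{proof}

 Let $\Gamma$ be a family of subsets of $N\sm0$. A state with the entropy function $e$
 is an \emph{$\varepsilon$-ideal scheme} for $\Gamma$ if $e(0)>0$,
 $e(i)\leq(1+\varepsilon)\,e(0)$ for all $i\in N$, and $e(0\cup I)-e(I)$ is within
 $\varepsilon\,e(0)$ of $-e(0)$ for $I\in\Gamma$ and of $e(0)$ for the other
 $I\subseteq N\sm0$.

\begin{corollary}\label{C:scheme}
    If $\Gamma$ is a port of $r_1$ or $r_2$ then there exists $c>0$ such that every
    $c$-ideal scheme $v$ for $\Gamma$ has $w(v)\geq c\,e_v(0)$. The ports of $r_1$ do
    have $\varepsilon$-ideal schemes for all $\varepsilon>0$.
\end{corollary}

\begin{proof}
 The second assertion holds because $r_1\chee$ is almost entropic. If the first one
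 fails for a port $\Gamma$ of $r=r_1$ or $r=r_2$ then there exist $\frac1n$-ideal schemes
 $v_n$ with $w(v_n)<\frac1n\,e_{v_n}(0)$. The functions $e_{v_n}/e_{v_n}(0)$ are bounded,
 by subadditivity. Their limit point $e$ is almost flat, with $e(0)=1$ and $e(i)\leq1$
 for all $i$. The element $0$ is perfect in $e$ and the authorized sets form $\Gamma$.
 Since $r$ is connected, each $i\neq0$ lies in a minimal member of $\Gamma$. This
 forces $e(i)\geq e(0)$, see \cite[Section~4]{M12}, and so $0$ is ideal. Hence, $e$ is
 a positive multiple of $s\chee$ for a connected matroid $s$ with the port $\Gamma$.
 A connected matroid is determined by any of its ports \cite{Leh}. Thus, $s=r$ and
 $r\chee$ is almost flat, contradicting Theorem~\ref{T:matroids}.
\end{proof}

%7
\section{Discussion}\label{S:disc}

 The quantum entropy cone was introduced in \cite{Pip}. The noncommutativity of typical
 projections as an obstacle to a quantum version of \cite{ChY} is studied in \cite{CSW},
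 and simultaneous smoothing of several reductions in \cite{Dut,DF}. Corollary~\ref{C:main}
 implies that the ranks and the largest eigenvalues of all reductions cannot in general
 be brought to their typical values at once, even by states unrelated to the given one.
 The conjectures of \cite{Dut,DF} ask only for bounds on the purities or on the largest
 eigenvalues, and they are not decided here.

 Stabilizer states are flat. They satisfy the Ingleton inequality \cite{LMRW,GW}, which
 already separates their cone from the quantum entropy cone. Flat states form a much
 wider class. It contains the purifications of the distributions from \cite{ChY},
 and thus violates the Ingleton inequality. Sun \cite{Sun} and Fanizza \cite{Fan} showed
 recently that balanced classical information inequalities can fail for von Neumann
 entropy. In the present language, $e\hatt$ need not be almost entropic when $e$ is
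 entropic. The example of \cite{Sun} purifies a classical distribution, so its entropy
 function is almost flat. Theorem~\ref{T:gauss} goes in the opposite direction.
 Hence, on six elements neither of the two properties, that $e$ is almost flat and
 that $e\hatt$ is almost entropic, implies the other.

 Inequality \eqref{E:bell} has the form of the entropic Bell inequality of Braunstein and
 Caves \cite{BC}, which concerns outcomes of measurements in a local hidden variable
 model. The remark in Section~\ref{S:hardy} transplants their violation, and the state
 $\chi$ with its four projections is the standard instance of Hardy's paradox \cite{Har}.
 The use of Jacobi's identity in Theorem~\ref{T:gauss} follows the description of
 R\'enyi-2 entropies of pure Gaussian states in \cite{Sun}.

 Selfdual matroids entered quantum secret sharing in \cite{SR}, where ideal schemes were
 built from the representable ones. The construction behind Theorem~\ref{T:expan} is
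 a random tensor network \cite{HNQ} with an arbitrary link state \cite{CLP}. Classically,
 the spanning sets of a loopless almost entropic matroid admit perfect schemes with
 information ratio tending to one \cite{Kap}. Corollary~\ref{C:scheme} shows that flat
 states cannot achieve the analogous goal for ports of almost entropic polyquantoids
 $r\chee$, whether or not small errors are allowed.

 Three questions are left open. The first is whether the ports of $r_1$ have exactly
 perfect schemes with information ratio tending to one; such schemes could not be flat.
 The second is whether the polyquantoid of Theorem~\ref{T:gauss} is almost entropic.
 The third is whether Corollary~\ref{C:main} holds for some ground set with four to seven
 elements.

\begin{thebibliography}{99}\small
\bibitem{BC} S.L. Braunstein and C.M. Caves, Information-theoretic Bell inequalities.
   \emph{Phys.\ Rev.\ Lett.} \textbf{61} (1988) 662--665.
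\bibitem{ChY} T.H. Chan and R.W. Yeung, On a relation between information inequalities and
   group theory. \emph{IEEE Trans.\ Inform.\ Theory} \textbf{48} (2002) 1992--1995.
\bibitem{CLP} N. Cheng, C. Lancien, G. Penington, M. Walter and F. Witteveen, Random tensor
   networks with non-trivial links. \emph{Ann.\ Henri Poincar\'e} \textbf{25} (2024).
\bibitem{CSW} M. Christandl, M.B. \c{S}ahino\u{g}lu and M. Walter, Recoupling coefficients and
   quantum entropies. \emph{Ann.\ Henri Poincar\'e} \textbf{19} (2018) 385--410.
\bibitem{Cs} L. Csirmaz, Secret sharing and duality. \emph{J. Math.\ Cryptol.} \textbf{15}
   (2021) 157--173.
\bibitem{DF} L. Drescher and O. Fawzi, On simultaneous min-entropy smoothing.
   \emph{Proc.\ IEEE ISIT 2013}, 161--165.
\bibitem{Dut} N. Dutil, \emph{Multiparty quantum protocols for assisted entanglement
   distillation}. PhD thesis, McGill University, 2011.
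\bibitem{Fan} M. Fanizza, Quantum entropies violate classical entropy inequalities without
   entanglement. arXiv:2612.06097, 2026.
\bibitem{GW} D. Gross and M. Walter, Stabilizer information inequalities from phase space
   distributions. \emph{J. Math.\ Phys.} \textbf{54} (2013) 082201.
\bibitem{Har} L. Hardy, Nonlocality for two particles without inequalities for almost all
   entangled states. \emph{Phys.\ Rev.\ Lett.} \textbf{71} (1993) 1665--1668.
\bibitem{HNQ} P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter and Z. Yang, Holographic
   duality from random tensor networks. \emph{J. High Energy Phys.} \textbf{11} (2016) 009.
\bibitem{HOW} M. Horodecki, J. Oppenheim and A. Winter, Quantum state merging and negative
   information. \emph{Comm.\ Math.\ Phys.} \textbf{269} (2007) 107--136.
\bibitem{Kap} S. Kapre, Duality can increase the complexity of perfect secret sharing.
   arXiv:2612.42440, 2026.
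\bibitem{Leh} A. Lehman, A solution of the Shannon switching game. \emph{J. Soc.\ Indust.\
   Appl.\ Math.} \textbf{12} (1964) 687--725.
\bibitem{LMRW} N. Linden, F. Mat\'u\v{s}, M.B. Ruskai and A. Winter, The quantum entropy cone
   of stabiliser states. \emph{Proc.\ TQC 2013}, 270--284.
\bibitem{M07} F. Mat\'u\v{s}, Two constructions on limits of entropy functions.
   \emph{IEEE Trans.\ Inform.\ Theory} \textbf{53} (2007) 320--330.
\bibitem{M12} F. Mat\'u\v{s}, Polymatroids and polyquantoids. \emph{Proc.\ WUPES 2012},
   126--136; arXiv:1210.7931.
\bibitem{MCs} F. Mat\'u\v{s} and L. Csirmaz, Entropy region and convolution.
   \emph{IEEE Trans.\ Inform.\ Theory} \textbf{62} (2016) 6007--6018.
\bibitem{Pip} N. Pippenger, The inequalities of quantum information theory.
   \emph{IEEE Trans.\ Inform.\ Theory} \textbf{49} (2003) 773--789.
\bibitem{SR} P. Sarvepalli and R. Raussendorf, Matroids and quantum-secret-sharing schemes.
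   \emph{Phys.\ Rev.\ A} \textbf{81} (2010) 052333.
\bibitem{SVW} J.A. Smolin, F. Verstraete and A. Winter, Entanglement of assistance and
   multipartite state distillation. \emph{Phys.\ Rev.\ A} \textbf{72} (2005) 052317.
\bibitem{Sun} H. Sun, Which classical entropy inequalities hold for quantum states?
   A five-party counterexample and the pure Gaussian cone. arXiv:2612.03820, 2026.
\end{thebibliography}

\end{document}
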